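# THE EXACT SAMPLE COMPLEXITY OF HIGH DIMENSIONAL GAUSSIAN COPULA GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

We determine the sharp sample size threshold, including its constant, for recovering a nonparanormal graphical model of bounded degree and bounded condition number. We prove that it equals the threshold of the Gaussian model. If the nonzero partial correlations have magnitude at least $\kappa$ and the degree is at most $\kappa^{-2}$, the boundary for exact recovery of a graph on $d$ nodes from $n$ observations is
$$\operatorname{artanh}\kappa=\operatorname{arccosh}(d^{1/n})+\operatorname{arccosh}(d^{2/n}).$$
The degree condition is automatic for forests, triangle-free graphs and walk-summable models. For arbitrary degree and $\kappa$, we give the common threshold for recovering all neighborhoods whose edges have strength at least $\kappa$. The thresholds are attained by a rank-based estimator that uses no Gaussian modeling, applies to Markov fields outside the nonparanormal family, and tolerates adversarial corruption of a small constant fraction of every column. Thus, for graph recovery, flexibility and robustness need not cost even a constant factor in sample size.

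## 1. Introduction.

An undirected graphical model represents the conditional independences of a random vector $X=(X_1,\dots,X_d)^T$ by a graph $G$. Our question is how many observations are needed to recover $G$ when $d$ is large, and how much of that number is due to not knowing the marginal distributions.

For Gaussian data with maximum degree $\Delta$ and minimum partial correlation $\kappa$, Wang, Wainwright and Ramchandran (2010) give lower bounds, one of which is about $\log d/(2\kappa^2)$. Misra, Vuffray and Lokhov (2020) show that about $192\Delta\log d/\kappa^2$ observations suffice, whatever the condition number.

The nonparanormal family of Liu, Lafferty and Wasserman (2009) allows an unknown monotone transformation of each coordinate. Liu, Han, Yuan, Lafferty and Wasserman (2012) prove that their rank-based SKEPTIC estimator has the Gaussian rates of convergence, and Xue and Zou (2012) obtain similar results. Liu et al. (2012) conclude that the nonparanormal model can safely replace the Gaussian one. Their simulations, however, show a tradeoff between efficiency and robustness, and equality of rates does not measure the cost of the replacement.

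In this paper we show that the cost is zero. For all $\Delta$ and $\kappa$ there is a constant $\lambda^*$ with two properties.

- With $(1-\epsilon)\log d/\lambda^*$ observations, every procedure fails in the worst case, even if the data are known to be Gaussian and uncontaminated.
- With $(1+\epsilon)\log d/\lambda^*$ observations, a procedure based on entropies of binned ranks succeeds for all nonparanormal data, even after a small constant fraction of each column is corrupted.

Success means recovering the neighborhood of every node whose edges all have strength at least $\kappa$. The condition number may be bounded by any sufficiently large constant, and $\lambda^*$ does not depend on that constant.

The closest earlier results on the cost of unknown margins are local. Klaassen and Wellner (1997) and Hoff, Niu and Wellner (2014) show in fixed dimension that normal margins are least favorable for Fisher information. Zhao (2026) shows that the normal-score correlation matrix is within $O((\log d+\log\log n)/n)$ of the latent sample correlation matrix in every entry. For fixed $\kappa$, the threshold lies where $\log d/n$ is a positive constant, so this error bound does not vanish. In that regime some empirical margins are far from the truth, and errors are governed by large deviations. A search over conditioning sets then also affects the leading constant.

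Our proof has two main ideas. First, a screening step based on total correlation confines each conditioning set to a bounded deterministic list, so the search costs nothing in the exponent. Second, a Brascamp–Lieb inequality shows that, among *all* distributions with a given conditional independence, the hardest to distinguish from a Gaussian is itself Gaussian.

Several ingredients have precedents. The optimality of empirical divergence tests goes back to Hoeffding (1965). Tomamichel and Hayashi (2018) and Lapidoth and Pfister (2018) express error exponents for independence testing through Rényi divergences. Gaussian extremality is the theme of Brascamp and Lieb (1976) and Lieb (1990). Our screening statistic is related to the multivariate mutual information used by Chan et al. (2016), and Bresler, Mossel and Sly (2013) use correlation decay to localize a neighborhood search. The lower bound uses soft covering in the spirit of Wyner (1975).

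Section 2 describes the models, Section 3 the estimator and Section 4 the theory. Section 5 discusses the scope of the results. The longer proofs are in the appendix.

## 2. Background.

### 2.1. Notation.

We write $N(j)$ for the neighbors of $j$ in $G$, and $N[j]=N(j)\cup\{j\}$. A set used as a subscript denotes a marginal. Entropy and Kullback–Leibler divergence are $H$ and $\mathrm{KL}$, in natural logarithms. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ the largest absolute column sum. For $\alpha\in(0,1)$ we put $\bar\alpha=1-\alpha$. If $P,Q$ have densities $p,q$, Jensen's inequality gives, for every law $\nu$,
$$\alpha\,\mathrm{KL}(\nu\|Q)+\bar\alpha\,\mathrm{KL}(\nu\|P)\ \ge\ -\log\int q^\alpha p^{\bar\alpha}.\tag{2.1}$$

The total correlation of $\nu$ across a partition $\pi$ of its coordinates is the minimum of $\mathrm{KL}(\nu\|Q)$ over laws $Q$ that make the blocks independent. It is attained at $\bigotimes_{B\in\pi}\nu_B$. Likewise, the conditional mutual information of coordinates $j,k$ given the remaining coordinates $W$ is the minimum over $Q$ that make $j,k$ conditionally independent. It is attained at $\nu_{jW}\nu_{kW}/\nu_W$.

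### 2.2. The Models and the Recovery Criterion.

A vector $X$ is *nonparanormal* if $(f_1(X_1),\dots,f_d(X_d))\sim N_d(0,\Sigma)$ for strictly increasing functions $f_j$ and a correlation matrix $\Sigma$. Let $\Omega=\Sigma^{-1}$ and $\rho_{jk}=-\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$ for $j\ne k$. The edges of $G$ are the pairs with $\rho_{jk}\neq0$.

Let $\mathcal N_d(\Delta,K)$ be the class of nonparanormal laws for which $G$ has degree at most $\Delta$ and $\Sigma$ has its spectrum in $[1/K,K]$. Let $\mathcal G_d(\Delta,K)$ be the subclass of Gaussian laws, with arbitrary means and variances.

**Definition 2.1.** A node $j$ is *$\kappa$-strong* if $|\rho_{jk}|\ge\kappa$ for all $k\in N(j)$. An estimate $\widehat G$ is *$\kappa$-correct* if it agrees with $G$ on every pair that contains a $\kappa$-strong node.

Isolated nodes are $\kappa$-strong. Under the usual assumption that every edge has $|\rho_{jk}|\ge\kappa$, being $\kappa$-correct means $\widehat G=G$.

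## 3. The Cohesion Estimator.

The estimator uses the degree bound $\Delta$, a number of bins $L$ and a threshold $\tau$. Let $r^i_j$ be the rank of $x^i_j$ among $x_j^1,\dots,x_j^n$, with ties broken arbitrarily. Replace $x_j^i$ by the label $\lceil Lr_j^i/n\rceil\in\{1,\dots,L\}$. Let $\widehat H(U)$ be the entropy of the empirical joint distribution of the labels in the columns $U$.

### 3.1. Screening and Testing.

- **Screening.** Call a set $U$ with $2\le|U|\le\Delta+1$ *cohesive* if every partition $\pi$ of $U$ into $|\pi|\ge2$ blocks satisfies
$$\widehat T_\pi:=\sum_{B\in\pi}\widehat H(B)-\widehat H(U)>|\pi|\,\tau .$$
Let $B_j$ be the union of $\{j\}$ and all cohesive sets containing $j$.

- **Testing.** For $k\in B_j\setminus\{j\}$, put $U=B_j\cup B_k$. Declare $\{j,k\}$ an edge if
$$\widehat I_{jk}:=\widehat H(U\setminus\{j\})+\widehat H(U\setminus\{k\})-\widehat H(U\setminus\{j,k\})-\widehat H(U)>\tau .$$
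No other edges are declared.

The factor $|\pi|$ reflects the roughly $d^{|\pi|}$ ways of assembling a set from $|\pi|$ unrelated groups of variables. The threshold $\tau$ should slightly exceed $\log d/n$.

### 3.2. Computational Complexity.

For fixed $\Delta$, screening takes $O(d^{\Delta+1}n\log n)$ operations. On the high probability event of Theorem 4.1 the sets $B_j$ have bounded size, and testing takes $O(dn\log n)$ operations.

## 4. Theoretical Properties.

We first analyze the estimator without any Gaussian assumption. We then show that, for nonparanormal data, the resulting guarantee is the best possible.

### 4.1. General Markov Fields.

Suppose $X$ has continuous marginal distribution functions $F_j$, and put $Z_j=\Phi^{-1}(F_j(X_j))$. Samples of $X$ and $Z$ almost surely have the same ranks. Let $p_U$ be the density of $Z_U$.

**Definition 4.1.** A family of such laws, in any dimensions, is *regular* if the following hold with constants common to the family.

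- **(R1)** Each law has a graph $G$ of degree at most $\Delta$ such that, for every $j$, $Z_j$ is independent of the coordinates outside $N[j]$ given $Z_{N(j)}$.
- **(R2)** For $|U|\le s$, the density $p_U$ is positive and continuously differentiable, with $\|\nabla\log p_U(z)\|_2\le C_s(1+\|z\|_2)$.
- **(R3)** For each $\eta>0$, each law has an auxiliary graph $G'$ of degree at most $C'_\eta$ with this property: if $|U|\le\Delta+1$ and $\pi$ is the partition of $U$ into the components of the induced graph $G'[U]$, then
$$\mathbb E\Big[\Big(p_U(Z_U)\Big/\prod_{B\in\pi}p_B(Z_B)\Big)^{1/\eta}\Big]\le2 .$$

**Definition 4.2.** A node $j$ is *$\lambda'$-detectable* if the following holds for every $U\supseteq N[j]$ and every $A$ with $j\in A\subseteq N[j]$ and $|A|=b+1\ge2$. There is an $\alpha\in(0,1)$ such that
$$\int q^\alpha p_U^{\bar\alpha}\le e^{-(1+\alpha b)\lambda'}$$
for all densities $q$ under which the coordinates in $A$ are mutually independent given those in $U\setminus A$.

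**Theorem 4.1.** *Fix a regular family and $0<\lambda<\tau<\lambda'$. There are $L_0$ and $c>0$ such that the following holds if $L\ge L_0$, $\log L=o(\log n)$, $n$ is large and $d\le e^{\lambda n}$. With probability at least $1-e^{-cn}$, the cohesion estimator agrees with $G$ on every pair containing a $\lambda'$-detectable node. This remains true if an adversary who sees the whole sample replaces up to $n/L^2$ entries in each column.*

The number of bins may be constant, in which case the adversary may corrupt a constant fraction of each column.

The theorem covers dependence that rank correlations miss. For example, take independent pairs with copula density $1+\frac12\cos(2\pi u)\cos(2\pi v)$. Kendall's tau and Spearman's rho vanish by symmetry. The family is nevertheless regular. Taking $\alpha=1/2$ shows that its nodes are detectable for some $\lambda'>0$, because this density has positive Hellinger distance from the product densities.

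### 4.2. The Critical Exponent.

Let $\mathcal T_b(\kappa)$ be the set of positive definite matrices $\Theta$, indexed by $\{0,\dots,b\}$, such that $|\Theta_{0i}|\ge\kappa\sqrt{\Theta_{00}\Theta_{ii}}$ for $1\le i\le b$. For a positive definite $S$, write
$$D(S;\Theta)=\mathrm{KL}\big(N(0,S)\,\|\,N(0,\Theta^{-1})\big),\qquad T(S)=\mathrm{KL}\big(N(0,S)\,\|\,N(0,\operatorname{diag}S)\big).$$
Define
$$\lambda_b(\kappa)=\min_{\Theta\in\mathcal T_b(\kappa),\ S\succ0}\ \max\Big\{D(S;\Theta),\ \frac{T(S)}{b+1}\Big\},\qquad \lambda^*(\Delta,\kappa)=\min_{1\le b\le\Delta}\lambda_b(\kappa).\tag{4.1}$$

The minimum is attained. Indeed, by rescaling we may assume that $S$ has unit diagonal. A bound on $T(S)=-\frac12\log\det S$ confines $S$ to a compact set of positive definite matrices, and a bound on $D(S;\Theta)$ then does the same for $\Theta$. The minimum is positive because $\Theta$ is not diagonal.

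Although (4.1) involves only Gaussian laws, it controls every non-Gaussian competitor.

**Theorem 4.2.** *For each $\Theta\in\mathcal T_b(\kappa)$ there is an $\alpha\in(0,1)$ such that every Gaussian density $p$ with precision matrix $\Theta$ and every product density $q$ satisfy*
$$\int q^\alpha p^{\bar\alpha}\le e^{-(1+\alpha b)\lambda_b(\kappa)} .$$

### 4.3. The Sharp Threshold.

**Theorem 4.3 (Main Theorem).** *Fix $\Delta\ge1$ and $\kappa\in(0,1)$, and let $\lambda^*=\lambda^*(\Delta,\kappa)$.*

*(a) Fix $K\ge1$ and $0<\lambda<\tau<\lambda^*$, and take $L$ as in Theorem 4.1. If $n\ge\log d/\lambda$ and $n$ is large, then under every law in $\mathcal N_d(\Delta,K)$ the cohesion estimator is $\kappa$-correct with probability at least $1-e^{-cn}$. This holds even if up to $n/L^2$ entries of each column are adversarially replaced.*

*(b) There is a $K_0(\Delta,\kappa)$ such that, for fixed $K\ge K_0$ and $\lambda>\lambda^*$, and for $n\le\log d/\lambda$,*
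$$\sup_{\widehat G}\ \inf_{\mathcal G_d(\Delta,K)}\mathbb P\big(\widehat G\text{ is }\kappa\text{-correct}\big)\to0\qquad\text{as }d\to\infty .$$
*The supremum is over all estimators based on the uncorrupted data.*

**Proof.** Part (b) is proved in Section A.3. For (a) we check the hypotheses of Theorem 4.1 with $\lambda'=\lambda^*$. Conditions (R1) and (R2) are immediate.

For (R3), join $j$ and $k$ in $G'$ when $|\Sigma_{jk}|>\eta'$. Since $\sum_k\Sigma_{jk}^2\le K$, the degree of $G'$ is at most $K/\eta'^2$. The matrix $\Sigma_U$ and its block diagonal part along $\pi$ have spectra in $[1/K,K]$ and differ by at most $\eta'$ in each entry. Let $\Omega_1,\Omega_2$ be their inverses and $r=1/\eta$. The expectation in (R3) equals
$$\big[\det(\Omega_1)^{1+r}\det(\Omega_2)^{-r}\big/\det\big((1+r)\Omega_1-r\Omega_2\big)\big]^{1/2}$$
for small $\eta'$, and this tends uniformly to $1$ as $\eta'\to0$.

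Now let $j$ be $\kappa$-strong, and let $U,A$ be as in Definition 4.2. The precision matrix of $Z_U$ is $\Omega_{UU}-\Omega_{UU^c}\Omega_{U^cU^c}^{-1}\Omega_{U^cU}$. The subtracted matrix is positive semidefinite, and its $j$th row is zero. Hence the $A\times A$ block $\Theta$ of this precision matrix lies in $\mathcal T_b(\kappa)$, with $j$ in the role of $0$.

Given $Z_{U\setminus A}=w$, the vector $Z_A$ is Gaussian with precision $\Theta$. Applying Theorem 4.2 for each $w$ and then Hölder's inequality, we get
$$\int q^\alpha p_U^{\bar\alpha}\le e^{-(1+\alpha b)\lambda_b}\int q_{U\setminus A}^\alpha\, p_{U\setminus A}^{\bar\alpha}\le e^{-(1+\alpha b)\lambda^*}.$$
So $j$ is $\lambda^*$-detectable. $\square$

Since $\mathcal G_d\subset\mathcal N_d$, both models have the sharp threshold $n=\log d/\lambda^*$. The next result evaluates it.

**Theorem 4.4.** *The number $\lambda_1(\kappa)$ is the unique positive solution of*
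$$\operatorname{artanh}\kappa=\operatorname{arccosh}(e^{\lambda})+\operatorname{arccosh}(e^{2\lambda}).\tag{4.2}$$
*If $\Delta\kappa^2\le1$, then $\lambda^*(\Delta,\kappa)=\lambda_1(\kappa)$.*

**Corollary 4.1.** *Fix $\kappa\in(0,1)$ and $K\ge1/(1-\kappa)$. Consider the correlation matrices with spectrum in $[1/K,K]$ whose nonzero partial correlations have magnitude at least $\kappa$, subject to any one of these restrictions:*

1. *the degree is at most $\Delta$, where $1\le\Delta\le\kappa^{-2}$;*
2. *the graph is a forest;*
3. *the graph is triangle-free;*
4. *the model is walk-summable, meaning that the matrix $(|\rho_{jk}|)$, with zero diagonal, has spectral norm less than one.*

*For both Gaussian and nonparanormal data, the minimax probability of $\widehat G=G$ tends to one if $n\ge(1+\epsilon)\log d/\lambda_1(\kappa)$, and to zero if $n\le(1-\epsilon)\log d/\lambda_1(\kappa)$.*

**Proof.** In cases 2 and 3, positive definiteness of $\Omega$ on the star $N[j]$ gives $\sum_k\rho_{jk}^2<1$. In case 4 the norm bound gives the same inequality. So the degree is always at most $\kappa^{-2}$, and Theorems 4.3(a) and 4.4 give the upper bound.

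For the lower bound, apply Section A.3 with $b=1$ and the minimizer (A.6). That argument then uses only Gaussian laws whose graphs are matchings with edge correlation $\kappa$. These belong to all four classes. $\square$

**Remark 4.1.** For $\kappa=0.1,\,0.25,\,0.5$ and $0.7$, the threshold is approximately $1158,\,179,\,39.2$ and $16.0$ times $\log d$. It is the same for all degrees up to $\kappa^{-2}$. In this range, a general graph is no harder to recover than a matching.

### 4.4. Vanishing Edge Strength.

As $\kappa\to0$, equation (4.2) gives $\lambda_1\sim\kappa^2/(2+\sqrt2)^2$. The threshold persists when $\kappa$ decreases with $d$. Here local methods suffice for the upper bound: we combine the expansion of Zhao (2026) with the one-step correction of Janková and van de Geer (2015).

**Theorem 4.5.** *Fix $\Delta\ge1$ and $K>1$, and let $\kappa=\kappa_d\to0$. Restrict $\mathcal G_d(\Delta,K)$ and $\mathcal N_d(\Delta,K)$ to the laws whose nodes are all $\kappa$-strong. For both classes, exact recovery from uncorrupted data has the sharp threshold $n=(2+\sqrt2)^2\log d/\kappa^2$, in the sense of Corollary 4.1.*

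## 5. Conclusions and Discussion.

Knowing that the data are Gaussian does not lower the minimax sample size for graph recovery by any constant factor. This gives an exact form to the replacement principle of Liu et al. (2012). At fixed edge strength, the optimal sample size is attained without using the Gaussian copula at all.

The results are asymptotic, with $\Delta$ and $K$ fixed. The constant $L_0$ supplied by the proof is large, and it grows as the sample size approaches the threshold, so the tolerated corruption fraction $1/L^2$ shrinks. We make no claim about performance at moderate $n$. When $\Delta\kappa^2>1$, Theorem 4.3 is sharp for $\kappa$-correct recovery, but its lower bound may use weak edges between the neighbors of a strong node. We have not determined whether the threshold decreases in that range when all weak edges are forbidden.

## APPENDIX A: PROOFS OF MAIN RESULTS

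### A.1. Proof of Theorem 4.1.

Let $z^1,\dots,z^n$ be the uncorrupted sample of $Z$. In each column, the order statistics of ranks $\lfloor ln/L\rfloor$, $1\le l<L$, cut the line into $L$ intervals, closed on the right. These intervals correspond to the uncorrupted labels.

Call an interval *good* if it lies in $[-L^{1/4},L^{1/4}]$ and has length at most $L^{-1/2}$. A *cell* in $\mathbb R^U$ is a product of intervals, and it is good if all its factors are good. We identify cells with label vectors. Let $\bar P_U(c)=\int_cp_U$. This law is random, since the cells are.

**Lemma A.1.** *Fix $s$, $C$, $\epsilon>0$ and $0<\lambda<x$. Let $\mathcal U_1,\dots,\mathcal U_s$ be deterministic families of sets of at most $s$ nodes, with $|\mathcal U_m|\le Cd^m$. Suppose that $L$ exceeds a sufficiently large constant, $\log L=o(\log n)$, $n$ is large and $d\le e^{\lambda n}$. Then, with probability at least $1-e^{-cn}$, for every $m$ and $U\in\mathcal U_m$ there is a law $\nu$ on the good cells of $\mathbb R^U$ such that*
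$$\mathrm{KL}(\nu\|\bar P_U)\le mx,\qquad |H(\nu_B)-\widehat H(B)|\le\epsilon\quad\text{for all }B\subseteq U .$$
*The second bound holds for every permitted corruption.*

**Proof.** The probability that some column has more than $nL^{-1/4}$ entries outside $[-L^{1/4},L^{1/4}]$ is at most $d\,2^n\exp(-nL^{1/4}/2)$. For large $L$ this is exponentially small, and we discard the event.

In each column, at most $2L^{3/4}+2$ intervals meet $[-L^{1/4},L^{1/4}]$ without being good. Each contains at most $2n/L$ observations. Hence at most $9nL^{-1/4}$ entries of the column lie outside good intervals.

Given $U$, let $I$ be the set of rows that lie in a good cell and supply no cut point in any column of $U$. For large $n$ we have $|I|\ge(1-\beta)n$, where $\beta=10sL^{-1/4}$. Let $\nu$ be the empirical distribution of the cells of the rows in $I$.

To bound its divergence, first fix an assignment of row indices to the cut points, and a set $I$ of at least $(1-\beta)n$ other rows. There are at most $n^{sL}e^{nh(\beta)}$ such choices, where $h$ is the binary entropy. Condition on the assigned rows, and ignore the assignment if its cut points are not increasing. The cells are now fixed, and the rows in $I$ are independent with cell distribution $\bar P_U$. By the method of types (Cover and Thomas, 2006, Chapter 11), their empirical distribution has divergence greater than $mx$ with probability at most $(n+1)^{L^s}e^{-|I|mx}$.

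A union bound over all choices, including the realized one, gives failure probability at most
$$\sum_{m\le s}Cd^m\,n^{sL}e^{nh(\beta)}(n+1)^{L^s}e^{-(1-\beta)nmx}.$$
Here $n^{sL}(n+1)^{L^s}=e^{o(n)}$, and $h(\beta)+\beta x<(x-\lambda)/2$ for large $L$. So the sum is exponentially small.

Finally, replacing $g\le n/L^2$ entries of a column moves every other rank by at most $g$. It therefore changes at most $g+2g(L-1)\le2n/L$ labels. The observed label distribution on $U$ is thus within $t=\beta+2s/L$ of $\nu$ in total variation. By coupling and Fano's inequality, corresponding marginal entropies differ by at most $ts\log L+h(t)$ when $t\le1/2$. This is at most $\epsilon$ for large $L$. $\square$

**Proof of Theorem 4.1.** Put $\delta=\frac14\min\{\tau-\lambda,\lambda'-\tau\}$ and $x=\lambda+\delta$. Choose $\eta$ with $\eta((\Delta+1)x+1)\le\delta$, and take $G'$ from (R3). Let $V_j$ be the union of $N[j]$ and the $G'$-ball of radius $2\Delta$ around $j$. There is a constant $s\ge\Delta+1$, independent of $L$, with $|V_j|\le s$ for all $j$.

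Let $\mathcal U_1$ consist of all subsets of the sets $V_j$. For $m\ge2$, let $\mathcal U_m$ consist of the sets $U$ with $|U|\le\Delta+1$ for which $G'[U]$ has $m$ components. Each component lies in some $V_j$, so $|\mathcal U_m|\le(2^sd)^m$.

We work on the event of Lemma A.1 with $\epsilon=\delta/(s+4)$. Each statistic $\widehat T_\pi$ or $\widehat I_{jk}$ on a set in these families is then within $\delta$ of its value under $\nu$. By (R2), the oscillation of $\log p_U$ on a good cell is $O(L^{-1/4})$. We take $L_0$ large enough that it is at most $\delta$.

*Step 1: cohesive sets are connected in $G'$.* Let $U\in\mathcal U_m$ with $m\ge2$, let $\pi$ be its partition into components, and put $Q=\bigotimes_{B\in\pi}\bar P_B$. By (R3) and Jensen's inequality within each cell,
$$\sum_c\bar P_U(c)\big(\bar P_U(c)/Q(c)\big)^{1/\eta}\le2 .$$
The inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\bar P_U)+\log\mathbb E_{\bar P_U}e^f$, with $f=\eta^{-1}\log(\bar P_U/Q)$, now gives
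$$\mathrm{KL}(\nu\|Q)\le(1+\eta)\,\mathrm{KL}(\nu\|\bar P_U)+\eta\log2\le mx+\delta .$$
Hence $\widehat T_\pi\le mx+2\delta<m\tau$, and $U$ is not cohesive. It follows that $B_j\cup B_k\subseteq V_j$ whenever $k\in B_j$. So every set used in the testing stage belongs to $\mathcal U_1$.

*Step 2: a separation inequality.* Let $j$ be $\lambda'$-detectable, let $U\in\mathcal U_1$ contain $N[j]$, and let $A,b,\alpha$ be as in Definition 4.2. Let $Q$ be a law on good cells under which the labels in $A$ are mutually independent given the others. We claim that
$$\mathrm{KL}(\nu\|Q)>(b+1)\tau+\delta.\tag{A.1}$$

Spread the mass $Q(c)$ uniformly over each cell $c$. The resulting density $q$ has the same conditional independence as $Q$. On a good cell, $p_U\ge e^{-\delta}\bar P_U(c)/\operatorname{vol}(c)$. Therefore
$$\sum_cQ(c)^\alpha\bar P_U(c)^{\bar\alpha}\le e^\delta\int q^\alpha p_U^{\bar\alpha}\le e^{\delta-(1+\alpha b)\lambda'}.$$
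If (A.1) failed, then (2.1) and $\mathrm{KL}(\nu\|\bar P_U)\le\tau$ would give $(1+\alpha b)\lambda'-\delta\le(1+\alpha b)\tau+\delta$. This contradicts $\lambda'-\tau\ge4\delta$.

*Step 3: a detectable node has $N[j]\subseteq B_j$.* This is trivial if $j$ is isolated. Otherwise, let $\pi$ partition $U=N[j]$ into $b+1\ge2$ blocks. Form $A$ by choosing one node from each block, including $j$. The law $Q=\bigotimes_{B\in\pi}\nu_B$ satisfies the hypothesis of Step 2. So $\widehat T_\pi>(b+1)\tau$, and $N[j]$ is cohesive.

*Step 4: the tests are correct.* Let $j$ be detectable. If $k\notin B_j$, then $k$ is not a neighbor of $j$, and no edge is declared. Suppose $k\in B_j\setminus\{j\}$, and put $U=B_j\cup B_k$ and $W=U\setminus\{j,k\}$. Then $N[j]\subseteq U\in\mathcal U_1$.

If $k\in N(j)$, apply (A.1) with $A=\{j,k\}$ and $Q=\nu_{jW}\nu_{kW}/\nu_W$. This gives $\widehat I_{jk}>2\tau$.

If $k\notin N(j)$, then (R1) gives $p_U=p_{jW}p_{kW}/p_W$. On the good cells, define $Q(c)$ proportional to $p_U(z_c)\operatorname{vol}(c)$, where $z_c$ is the center of $c$. The good cells form a product set, so $Q$ makes $j$ and $k$ conditionally independent. The oscillation bound gives $Q(c)\ge e^{-2\delta}\bar P_U(c)$ on these cells. Thus
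$$\widehat I_{jk}\le\mathrm{KL}(\nu\|Q)+\delta\le x+3\delta\le\tau.\qquad\square$$

### A.2. Proof of Theorem 4.2.

We use the following form of the Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1). If $Y\sim N(0,S)$, where $S$ has unit diagonal and $S\preceq\alpha^{-1}I$, then all nonnegative measurable functions $g_i$ satisfy
$$\mathbb E\prod_ig_i(Y_i)^\alpha\le\prod_i\big(\mathbb Eg_i(Y_i)\big)^\alpha.\tag{A.2}$$

By translation we may assume that $p$ is centered. For a positive diagonal matrix $\Gamma$, define
$$F_\alpha(\Gamma)=\tfrac12\big[\log\det(\alpha\Gamma+\bar\alpha\Theta)-\alpha\log\det\Gamma-\bar\alpha\log\det\Theta\big].$$
Writing $\phi_S$ for the density of $N(0,S)$, we have
$$\phi_{\Gamma^{-1}}^\alpha\,p^{\bar\alpha}=e^{-F_\alpha(\Gamma)}\phi_S,\qquad S=(\alpha\Gamma+\bar\alpha\Theta)^{-1}.\tag{A.3}$$

Put $\Gamma=\operatorname{diag}(e^{u_i})$. Expansion in principal minors gives $\det(\alpha\Gamma+\bar\alpha\Theta)=\sum_Jc_J\exp(\sum_{i\in J}u_i)$, with $c_J>0$ for every subset $J$. Since $0<\alpha<1$, it follows that $F_\alpha$ is coercive in $u$ and has a positive definite Hessian. It has a unique minimizer $\Gamma_\alpha$, which is continuous in $\alpha$ by the implicit function theorem.

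Let $F^*_\alpha$ be the minimum and $S_\alpha$ the corresponding matrix in (A.3). Stationarity gives $\operatorname{diag}S_\alpha=\Gamma_\alpha^{-1}$. Taking logarithms in (A.3) and integrating against $\phi_{S_\alpha}$ then yields
$$F_\alpha^*=\alpha T(S_\alpha)+\bar\alpha D(S_\alpha;\Theta).\tag{A.4}$$

For a given $\alpha$, rescale the coordinates so that $\Gamma_\alpha=I$. Then $S_\alpha$ has unit diagonal and $S_\alpha\preceq\alpha^{-1}I$. Apply (A.2) with $g_i$ equal to the ratio of $q_i$ to the standard normal density. Together with (A.3), this gives
$$\int q^\alpha p^{\bar\alpha}\le e^{-F^*_\alpha}\quad\text{for every product density }q.\tag{A.5}$$

It remains to choose $\alpha$. By (2.1) and (A.5), $F_\alpha^*\le\alpha T(S)+\bar\alpha D(S;\Theta)$ for every $S$. Taking $S=\Theta^{-1}$ shows that $D(S_\alpha;\Theta)\to0$ as $\alpha\to0$, and hence $T(S_\alpha)\to T(\Theta^{-1})>0$. Taking $S=I$ shows that $T(S_\alpha)\to0$ as $\alpha\to1$. In this limit $D(S_\alpha;\Theta)$ stays bounded away from zero, since otherwise $S_\alpha\to\Theta^{-1}$ along a subsequence.

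By continuity, some $\alpha$ satisfies $T(S_\alpha)=(b+1)D(S_\alpha;\Theta)$. For this $\alpha$, (A.4) and (4.1) give
$$F_\alpha^*=(1+\alpha b)D(S_\alpha;\Theta)\ge(1+\alpha b)\lambda_b(\kappa).\qquad\square$$

### A.3. Proof of Theorem 4.3(b).

Let $R$ be a law on a product of $k$ Euclidean spaces and $Q_1,\dots,Q_k$ laws on the factors, all with positive densities. A *null array* contains, for each $i$, $M$ samples of size $n$ from $Q_i$, all independent. A *planted array* is obtained by choosing one of the $M$ samples for each $i$, uniformly and independently, and replacing the chosen tuple by a sample of size $n$ from $R$. For nonempty $J\subseteq\{1,\dots,k\}$, let $\Lambda_J$ be the likelihood ratio of $R_J^n$ to $(\bigotimes_{i\in J}Q_i)^n$.

**Lemma A.2.** *Fix $k$ and $\gamma>0$, and let $M\to\infty$. If $R^n(\Lambda_J>M^{(1-\gamma)|J|})\to0$ for every nonempty $J$, then the total variation distance between the two arrays tends to zero.*

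**Proof.** The likelihood ratio $W$ of the arrays is the average of $\Lambda=\Lambda_{\{1,\dots,k\}}$ over the $M^k$ tuples. Let $\widetilde\Lambda$ equal $\Lambda$ when $\Lambda_J\le M^{(1-\gamma)|J|}$ for all $J$, and zero otherwise. Let $\widetilde W$ be the average of $\widetilde\Lambda$. Under the null array, $\mathbb E\widetilde W\to1$ and $\mathbb E|W-\widetilde W|\to0$.

Consider two tuples that agree exactly on $J\ne\emptyset$. Such pairs form a fraction at most $M^{-|J|}$ of all pairs. Integrating out the unshared samples of the second tuple gives
$$\mathbb E\,\widetilde\Lambda\widetilde\Lambda'\le\mathbb E\,\widetilde\Lambda\Lambda_J\le M^{(1-\gamma)|J|}.$$
Disjoint tuples are independent. Hence $\mathbb E\widetilde W^2\le1+2^kM^{-\gamma}$, and so $\mathbb E|W-1|\to0$. $\square$

**Proof of Theorem 4.3(b).** We may take $n=\lfloor\log d/\lambda\rfloor$. Let $b,\Theta,S$ attain $\lambda^*$. Put $A=\{0,\dots,b\}$, $P=N(0,\Theta^{-1})$ and $R=N(0,S)$. Then $\mathrm{KL}(R\|P)<\lambda$ and $T(S)<\lambda|A|$. We show that a sample from $R$ can be hidden both among copies of $P$ and among copies of a law $Q$ with a different graph.

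*Step 1: construction of $Q$.* Let $B\subseteq A$ be a set of largest size among those maximizing $T(S_{BB})-\lambda|B|$, where the empty set has value zero. Then $B\ne A$. Put $Q=R_B\otimes\bigotimes_{v\notin B}R_v$. Its blocks are $B$, if nonempty, and the singletons outside $B$. For nonempty $C\subseteq A\setminus B$, the choice of $B$ gives
$$\mathrm{KL}(R_C\|Q_C)\le\mathrm{KL}(R_{B\cup C}\|Q_{B\cup C})=T(S_{B\cup C,B\cup C})-T(S_{BB})<\lambda|C| .$$
Also $R_B=Q_B$. So on every union of $m\geq1$ blocks, the divergence of $R$ from $Q$ is less than $m\lambda$.

By the law of large numbers, Lemma A.2 therefore applies whenever $\log M\ge\lambda n-O(1)$. It applies both to planting $R$ among copies of $P$, with $k=1$, and to planting $R$ among copies of the blocks of $Q$.

Choose $v\ne0$ with $\{0,v\}\not\subseteq B$, and call $\{0,v\}$ the *marked pair*. Under $P$ it is an edge at the strong node $0$. Under $Q$ it is not an edge, and it contains an isolated node, which is strong.

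*Step 2: the hard models.* Fix an integer $r$ and let $M=\lfloor d/(3r|A|)\rfloor$. Form $r$ groups, each containing $2M+1$ independent slots of $|A|$ variables. In each group, $M$ slots have law $P$, another $M$ have law $Q$, and one slot is special. The remaining variables are independent standard normals.

For $\omega\in\{P,Q\}^r$, let $\mathbb P_\omega$ be the model in which the $i$th special slot has law $\omega_i$. These models lie in $\mathcal G_d(\Delta,K_0)$ for a $K_0$ depending only on $\Theta$ and $S$. Let $\mathbb P_R$ be the model in which every special slot has law $R$.

*Step 3: reduction.* Suppose an estimator is $\kappa$-correct with probability at least $a$ under all the $\mathbb P_\omega$ and their relabelings. By randomly relabeling its input, we may assume it is equivariant under permutations of the variables. Let $\mathcal E_\omega$ be the event that its output is $\kappa$-correct for $\mathbb P_\omega$.

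Starting from $\mathbb P_\omega$, plant $R$ in each group $i$ among the $M+1$ copies of $\omega_i$, blockwise if $\omega_i=Q$. By Step 1, $\mathcal E_\omega$ still has probability at least $a-o(1)$. On $\mathcal E_\omega$, the marked pair of the $i$th planted tuple is declared an edge exactly when $\omega_i=P$.

Given the planted positions, the model is a relabeling of $\mathbb P_R$ in which the planted tuples correspond to the special slots. By equivariance, under $\mathbb P_R$ the marked pairs of the special slots display the pattern $\omega$ with probability at least $a-o(1)$. The $2^r$ patterns are mutually exclusive, so $a\le2^{-r}+o(1)$. As $r$ is arbitrary, the result follows. $\square$

### A.4. Proof of Theorem 4.4.

Put $\theta=\operatorname{artanh}\kappa$.

*The case $b=1$.* Let $S$ and $\Theta^{-1}$ have correlations $r=\tanh t$ and $\rho=\tanh\theta'$, where $|\theta'|\ge\theta$. Then $T(S)=\log\cosh t$. Using $y-1\ge\log y$ and then the arithmetic-geometric mean inequality,
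$$D(S;\Theta)\ge\log\frac{\operatorname{tr}(\Theta S)}{2\sqrt{\det(\Theta S)}}\ge\log\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}}=\log\cosh(\theta'-t).$$
Equality holds for
$$S=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad\Theta^{-1}=\frac{1-\rho r}{1-\rho^2}\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.\tag{A.6}$$
So the minimum in (4.1) is attained at $\rho=\kappa$ and at the $t\in(0,\theta)$ for which $\log\cosh(\theta-t)=\frac12\log\cosh t$. This is (4.2). Since $\log\cosh y\le y^2/2$, it also follows that
$$\lambda_1\le\theta^2/(2+\sqrt2)^2<\theta^2/11.65.\tag{A.7}$$

*The case $2\le b\le\kappa^{-2}$.* Let $\Theta,S$ attain $\lambda_b$, scaled so that $S$ has unit diagonal. By (2.1) and (A.3) with $\alpha=1/2$ and $\Gamma=I$,
$$(4+2b)\lambda_b\ge2T(S)+2D(S;\Theta)\ge\log\frac{\det((I+\Theta)/2)^2}{\det\Theta}=:\Psi .\tag{A.8}$$

Write $\Theta=vv^T+\operatorname{diag}(0,\Theta')$, where $v=(\sqrt a,w)$, $a=\Theta_{00}$ and $\Theta'$ is the Schur complement. Let $m_1\ge\dots\ge m_b>0$ be the eigenvalues of $\Theta'$, and put
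$$u_i=\frac{1-m_i}{1+m_i},\qquad y=w^T(I+\Theta')^{-1}w .$$
The matrix determinant lemma gives
$$e^\Psi=\frac{(1+a+y)^2}{4a}\prod_i\frac{(1+m_i)^2}{4m_i}\ge\frac{1+y}{\prod_i(1-u_i^2)} .$$

The condition $\Theta\in\mathcal T_b(\kappa)$ says that $w_i^2\ge\Theta'_{ii}\sinh^2\theta$ for each $i$. Consequently
$$y\ge\frac{\|w\|_2^2}{1+m_1}\ge\frac{\sinh^2\theta}2\sum_im_i(1+u_1).$$
The first term of the sum equals $1-u_1$. For $i\ge2$ we have $m_i(1+u_1)\ge1+u_1-2(u_i)_+$. If $u_i<0$, this holds because $m_i>1$. If $u_i\ge0$, it follows from $m_i(1+u_1)=1-u_i-m_i(u_i-u_1)$, with $m_i\le1$ and $u_i\ge u_1$. Summing, and using Cauchy–Schwarz with $(b-2)^2+4(b-1)=b^2$, we get
$$\sum_im_i(1+u_1)\ge b+(b-2)u_1-2\sum_{i\ge2}(u_i)_+\ge b(1-\|u\|_2).$$

Put $z=\frac b2\sinh^2\theta$ and $\ell=\log(1+z)$. Then $y\ge z(1-\|u\|_2)_+$. By concavity of the logarithm,
$$\Psi\ge\|u\|_2^2+(1-\|u\|_2)\ell\ge\ell-\ell^2/4 .$$
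The assumption $b\kappa^2\le1$ gives $z\le b/(2(b-1))\le1$. Hence $\ell\le\log2$ and $\Psi\ge0.82\,\ell$.

If $b=2$, then $\theta^2\le0.78$ and $\ell=2\log\cosh\theta\ge\theta^2-\theta^4/6\ge0.87\,\theta^2$. So $\Psi\ge0.71\,\theta^2>8\theta^2/11.65$.

If $b\ge3$, then $z\le3/4$ and $\ell\ge0.74\,z\ge0.37\,b\theta^2$. So $\Psi\ge0.30\,b\theta^2>(4+2b)\theta^2/11.65$.

In both cases, (A.7) and (A.8) give $\lambda_b>\lambda_1$. $\square$

### A.5. Proof of Theorem 4.5.

*Lower bound.* Repeat Section A.3 with $b=1$, the minimizer (A.6) and $\lambda=\lambda_1(\kappa)/(1-\epsilon)$. Each $\log\Lambda_J$ has mean at most $(1-\epsilon)|J|\log d$ under $R^n$. All the covariance matrices involved are $I+O(\kappa)$, so its variance is $O(n\kappa^2)=O(\log d)$. Chebyshev's inequality gives the hypothesis of Lemma A.2 with $\gamma=\epsilon/2$. The rest of the argument is unchanged.

*Upper bound.* Let $n\ge(1+\epsilon)(2+\sqrt2)^2\log d/\kappa^2$, and put $\zeta=\sqrt{\log d/n}$, which tends to zero. Let $\widehat R$ be the sample correlation matrix of the scores $\Phi^{-1}(r^i_j/(n+1))$. Put $E=n^{-1}\sum_iz^i(z^i)^T-\Sigma$, and let $E_0$ be its diagonal part. Proposition 3.4 of Zhao (2026), with tail parameter $\log d$, states that with probability at least $1-C/d$,
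$$\big\|\widehat R-\Sigma-E+\tfrac12(E_0\Sigma+\Sigma E_0)\big\|_{\max}\le C\,\frac{\log d+\log\log n}n .$$
The right side is $o(\zeta)$. Bernstein's inequality gives $\|E\|_{\max}=O(\zeta)$. This and the bounds below hold uniformly over the class, with probability tending to one.

Let $\widehat\Omega$ minimize $\|\Omega'^{-1}-\widehat R\|_{\max}$ over symmetric matrices $\Omega'$ with spectrum in $[1/K,K]$ and at most $\Delta$ nonzero off-diagonal entries per row. Such matrices have bounded $\|\cdot\|_1$ norm. The identity $\widehat\Omega-\Omega=\widehat\Omega(\Sigma-\widehat\Omega^{-1})\Omega$ and sparsity give $\|\widehat\Omega-\Omega\|_1=O(\zeta)$. Therefore, entrywise,
$$\begin{aligned}\widetilde\Omega:=2\widehat\Omega-\widehat\Omega\widehat R\widehat\Omega&=\Omega-(\widehat\Omega-\Omega)\Sigma(\widehat\Omega-\Omega)-\widehat\Omega(\widehat R-\Sigma)\widehat\Omega\\&=\Omega-\Omega E\Omega+\tfrac12(\Omega E_0+E_0\Omega)+o(\zeta).\end{aligned}$$
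It follows that
$$\widehat\rho_{jk}:=-\widetilde\Omega_{jk}\big/\sqrt{\widehat\Omega_{jj}\widehat\Omega_{kk}}=\rho_{jk}(1+O(\zeta))+\xi_{jk}+o(\zeta),$$
where $\xi_{jk}=(\Omega E\Omega)_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. This is a centered average of $n$ independent products of two jointly standard normal variables, each product having variance $1+\rho_{jk}^2$.

Apply Bernstein's inequality and a union bound, separately to the at most $d^2$ non-edges and the at most $\Delta d$ edges. We obtain $|\xi_{jk}|\le(2+o(1))\zeta$ on non-edges and $|\xi_{jk}|\le(\sqrt2+o(1))(1+|\rho_{jk}|)\zeta$ on edges. Since $\kappa\ge\sqrt{1+\epsilon}\,(2+\sqrt2)\zeta$, thresholding $|\widehat\rho_{jk}|$ at $2\kappa/(2+\sqrt2)$ recovers $G$. $\square$
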